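# The Integrality Gap of the Lifted Support Formulation of Binary Constraint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine on which classes of constraint networks the lifted support formulation of Sellmann, Mercier, and Leventhal approaches the convex hull of a satisfiable binary constraint problem. Fix a bound $d\ge 20$ on the domain size, and measure the additive integrality gap relative to the range of the objective over all assignments. If the cycles in the class have bounded length, the worst gap at level $k$ is zero for large $k$. If they do not, but some cactus and some apex forest are excluded as minors, it lies between two inverse powers of $k$. In all other cases, including tree-width two, it is at least $1/5$ at every level. The same classification holds for the relaxation given by all valid inequalities that involve at most $k$ of the original variables.

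**Keywords:** constraint programming, integer programming, sparse cutting planes, graph minors

## 1 Introduction

A solver for combinatorial problems can afford to reason about only a few variables at a time. Constraint programming (CP) does so by enforcing local consistency. Integer programming (IP) adds sparse cutting planes to the linear programming (LP) relaxation, or lifts small sets of variables. In each case, we would like to know on which problems local reasoning yields a good global bound.

Sellmann, Mercier, and Leventhal [16] proposed a relaxation for binary constraint problems (BCPs) that draws on both fields. At level $k$, it keeps a distribution on the consistent tuples of every set of $k+1$ variables. Overlapping sets are linked by *support inequalities*, a linear form of arc-consistency. The authors stated that level $k$ is exact on all networks of tree-width at most $k$. Their proof rests on a theorem about trees that Sellmann [15] later showed to be wrong.

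Replacing the support inequalities by equations between marginals gives a Sherali-Adams relaxation. For such relaxations, exactness under bounded tree-width is well understood [3, 18]; see also [4, 13]. What the original formulation achieves seems not to have been examined. One might expect that it merely needs a higher level, or at least that its gap vanishes as the level grows.

The same question arises for sparse cuts. Dey, Molinaro, and Wang bound the quality of sparse descriptions in terms of the dimension and the number of vertices of a polytope [6]. They also analyze cuts whose supports follow the block structure of the constraint matrix [7]. We know of no characterization of the networks on which a sparsity that is independent of the problem size makes the gap zero, or arbitrarily small.

We answer both questions for satisfiable problems with bounded domain size, with the gap measured additively. Both expectations above fail at tree-width two. For every bound $d\ge20$ on the domain size and every class of networks, we show:

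- A fixed level is exact if and only if the class excludes some *cycle* as a minor.
- The worst gap tends to zero with the level if and only if the class excludes some *cactus* and some *apex forest* as minors. It then decays polynomially.

The "if" directions hold for every $d$. Their main ingredient is a theorem on sampling the objective of a dynamic program with a bounded number of states.

## 2 Binary Constraint Problems and Their Networks

**Definition 1.** A *BCP* $\mathcal P$ consists of a finite set $V$ of variables, a finite domain $D_v$ for each $v\in V$, and relations on some pairs of variables. These pairs are the edges of its *network* $G$. The set of assignments that obey all relations is $\mathrm{Sol}(\mathcal P)$. For $S\subseteq V$, the problem $\mathcal P[S]$ retains the variables in $S$ and the constraints among them.

Throughout, BCPs are satisfiable and their domains have at most $d$ values. A solution $\sigma$ is encoded by the 0/1 vector with $y_{va}=1$ iff $\sigma(v)=a$. The convex hull of these vectors is $Q(\mathcal P)$.

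For a profit vector $p=(p_{va})$, let $p(\sigma)$ be the profit of $\sigma$, and let $\mathrm{opt}(p)$ be the largest profit of a solution. We put
$$\|p_v\|=\max_a p_{va}-\min_a p_{va},\qquad \|p\|=\sum_{v\in V}\|p_v\|.$$

We use tree-width, path-width, and minors in the usual sense. A *model* of a minor assigns disjoint connected *branch sets* to its vertices, so that adjacent vertices receive adjacent sets. A *block* is a maximal 2-connected subgraph or a bridge.

**Definition 2.** A *cactus* is a graph whose blocks are edges or cycles. An *apex forest* is a graph that becomes a forest after deleting at most one vertex.

For $b\ge2$, let $F(b,h)$ be the following cactus. Its vertices are the words of length at most $h$ over $\{1,\dots,b\}$, and its *root* is the empty word. Each word $v$ of length less than $h$ lies on the cycle $v,v1,\dots,vb,v$.

Every cactus is a minor of $F(b,b)$ for large $b$. To see this, consider a connected cactus with at most $h$ blocks, each with at most $b$ vertices. By induction on $h$, it has a model in $F(b,h)$ with the root in the branch set of any prescribed vertex $x$. Place a block through $x$ on the top cycle, giving $x$ both the root and the word $b$. Each branch set then contains the root of a copy of $F(b,h-1)$, and these copies host the remaining blocks.

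We need the following theorem, conjectured by Seymour and proved in [5, 12].

**Fact 1.** *For every apex forest and every outerplanar graph there is an $r$ such that all 2-connected graphs with neither as a minor have path-width at most $r$.*

Note that cacti are outerplanar.

## 3 The Lifted Support Formulation

Let $k\ge1$. Below, $S$ and $S'$ range over the subsets of $V$ of size $\min(k+1,|V|)$, while $\tau\in\mathrm{Sol}(\mathcal P[S])$ and $\tau'\in\mathrm{Sol}(\mathcal P[S'])$. The relaxation in [16, Theorem 3] has variables $y,z\ge0$ and reads:

$$\sum_a y_{va}=1,\qquad \sum_\tau z_{S,\tau}=1\qquad\forall\, v,\ S \tag{1}$$

$$y_{va}\le\sum_{\tau:\,\tau(v)=a}z_{S,\tau},\qquad z_{S,\tau}\le y_{v,\tau(v)}\qquad\forall\, S,\ v\in S,\ a,\ \tau \tag{2}$$

$$z_{S,\tau}\le\sum_{\tau':\ \tau'=\tau\text{ on }S\cap S'}z_{S',\tau'}\qquad\forall\, S,\ S',\ \tau \tag{3}$$

We write $LP_k(\mathcal P)$ for its projection onto $y$. Given (1), constraints (2) say precisely that $y_v$ is the marginal of $z_S$ at $v$. For disjoint $S$ and $S'$, constraint (3) follows from (1).

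**Definition 3.** A distribution on $\mathrm{Sol}(\mathcal P)$ *matches* $y$ on $A\subseteq V$ if its marginal at each single variable $v\in A$ is $y_v$. For $\ell\ge1$, the *sparse closure* $Q_\ell(\mathcal P)$ consists of the vectors $y$ that can be matched on every set of at most $\ell$ variables.

Equivalently, $Q_\ell(\mathcal P)$ is defined by all valid inequalities of $Q(\mathcal P)$ that involve at most $\ell$ CP variables. For either relaxation $R$, we define
$$\mathrm{gap}(R)=\sup_{\|p\|>0}\ \frac{\max_{y\in R}\,p\cdot y-\mathrm{opt}(p)}{\|p\|}.$$
This number lies in $[0,1]$, and it is zero iff $R=Q(\mathcal P)$.

The standard argument for local consistency relates the two relaxations.

**Lemma 1.** *If the network has tree-width at most $t$ and $k\ge\ell+t$, then $LP_k(\mathcal P)\subseteq Q_\ell(\mathcal P)$.*

*Proof.* Let $(y,z)$ be feasible. Call a partial assignment *supported* if it is a restriction of some $\tau$ with $z_{S,\tau}>0$. By (3), a supported assignment extends to a supported assignment on any larger set of at most $k+1$ variables.

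Let $|A|\le\ell$, and add $A$ to all bags of a tree-decomposition of width at most $t$. Any supported assignment on $A$ extends to a supported assignment on the root bag. We pass from a bag to each child by restricting to their intersection and extending again. This produces a solution.

Now take any $S\supseteq A$, draw $\tau$ from $z_S$, and replace it by a solution that agrees with it on $A$. The resulting distribution matches $y$ on $A$. ∎

For upper bounds, we can therefore work with $Q_\ell$. Restricting a point of $Q_\ell(\mathcal P)$ to any set $A\subseteq V$ gives a point of $Q_\ell(\mathcal P[A])$.

We may also assume that $\mathcal P$ is *reduced*, meaning that its network is connected and every value occurs in some solution. Indeed, $\mathrm{opt}(p)$ and $\|p\|$ are additive over components. Points of $Q_\ell$ vanish on unused values, and deleting these values does not increase $\|p\|$.

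## 4 Networks without Long Cycles

We first identify large sets of variables on which a point of the sparse closure can be matched exactly. We use a relative version of tree-depth, similar to that of [11].

**Definition 4.** For $Z\subseteq V(G)$, let $\mathrm{td}(G,Z)=0$ if $Z=\emptyset$. Otherwise, if $G$ is connected, let
$$\mathrm{td}(G,Z)=1+\min_{x\in Z}\mathrm{td}(G-x,Z\setminus\{x\}).$$
If $G$ is disconnected, take the maximum of $\mathrm{td}(C,Z\cap C)$ over its components $C$.

By induction, every component of $G-Z$ has at most $\mathrm{td}(G,Z)$ neighbors. Also, for disjoint $X$ and $Z$,
$$\mathrm{td}(G,Z\cup X)\le|X|+\mathrm{td}(G-X,Z). \tag{4}$$

**Lemma 2.** *Let the network $G$ be connected, with $\mathrm{td}(G,Z)\le t$. Let $m\ge1$, and let $U$ consist of $Z$ and at most $m$ variables from each component of $G-Z$. If $\ell\ge(2d^t)^t m$, then every $y\in Q_\ell(\mathcal P)$ can be matched on $U$.*

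*Proof.* For $A,U'\subseteq V$, consider the distributions on solutions that match $y$ on $U'$. Let $\Gamma_A(U')$ be the set of their joint marginals on $A$. This is a polytope, possibly empty.

*Claim.* Let $K$ be a connected vertex set, and let $A\subseteq Z\setminus K$ contain all neighbors of $K$. Put $j=\mathrm{td}(G[K],Z\cap K)$, and assume $|A|+j\le t$. If an affine function $\varphi$ is nonnegative on $\Gamma_A(U\cap K)$, then it is nonnegative on $\Gamma_A(U')$ for some $U'\subseteq U\cap K$ with $|U'|\le(2d^t)^jm$.

We use induction on $j$. If $j=0$, then $K$ is a component of $G-Z$, and we take $U'=U\cap K$. Otherwise, let $x$ attain the minimum in Definition 4. Let $K_1,\dots,K_s$ be the components of $G[K]-x$, and put $A'=A\cup\{x\}$. Consider the convex set
$$E=\{\nu\in\Gamma_{A'}(\{x\}) : \varphi(\nu|_A)<0\},$$
where $\nu|_A$ denotes the marginal on $A$.

No $\nu\in E$ lies in all the polytopes $\Gamma_{A'}(U\cap K_i)$. Suppose one did, with witnessing distributions $\mu_0$ for $E$ and $\mu_i$ for $K_i$. Draw an assignment of $A'$ from $\nu$. Conditionally on it, draw a solution $\sigma_i$ from each $\mu_i$, and overwrite $\sigma_0$ on each $K_i$ by $\sigma_i$. The result is a solution, since all neighbors of $K_i$ lie in $A'$. Its distribution matches $y$ on $U\cap K$, contradicting $\varphi(\nu|_A)<0$.

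Describe each polytope $\Gamma_{A'}(U\cap K_i)$ by finitely many affine inequalities $\psi\ge0$. The ambient affine space has dimension less than $d^t$. By Helly's theorem, we can select at most $d^t$ of these inequalities so that no point of $E$ satisfies all selected ones.

For each selected $\psi$, induction gives a set $U_\psi$ such that $\psi\ge0$ on $\Gamma_{A'}(U_\psi)$. Let $U'$ be the union of these sets and $\{x\}$. If a distribution matches $y$ on $U'$, its marginal on $A'$ lies in $\Gamma_{A'}(\{x\})$ but not in $E$. Hence $\varphi\ge0$ on $\Gamma_A(U')$. Moreover,
$$|U'|\le1+d^t(2d^t)^{j-1}m\le(2d^t)^jm,$$
which proves the claim.

If $y$ cannot be matched on $U$, apply the claim with $K=V$, $A=\emptyset$, and $\varphi=-1$. It gives a set of at most $\ell$ variables on which $y$ cannot be matched, a contradiction. ∎

Next, we split the objective among the blocks. Fix a root $x_0$ of the connected network. For a block $B$, let $x_B$ be its vertex closest to $x_0$, and call its other vertices the *children* of $B$. Every $v\ne x_0$ is a child of exactly one block. Let $G_v$ be the subgraph induced by $v$ and all vertices that $v$ separates from $x_0$, with $G_{x_0}=G$.

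**Lemma 3.** *Let $\mathcal P$ be reduced, let $p$ be a profit vector, and put $W_v=\sum_{u\in G_v}\|p_u\|$. There are profit vectors $q^B$ for the problems $\mathcal P[B]$ such that $\mathrm{opt}(q^B)=0$, $\|q^B_v\|\le W_v$ for all children $v$ of $B$, and*
$$p\cdot y\le\mathrm{opt}(p)+\sum_B q^B\cdot y\qquad\text{for all }y\in Q_1(\mathcal P).$$

*Proof.* Let $f_v(a)$ be the best profit of a solution of $\mathcal P[G_v]$ that assigns $a$ to $v$. Let $f_B(a)$ be the maximum of $\sum_{v\text{ child of }B}f_v(\sigma(v))$ over the solutions $\sigma$ of $\mathcal P[B]$ with $\sigma(x_B)=a$. Both exist because $\mathcal P$ is reduced. We have $\|f_v\|\le W_v$ and
$$f_v=p_v+\sum_{B:\,x_B=v}f_B.$$

Define $q^B$ to be $f_v$ at each child $v$ and $-f_B$ at $x_B$. Then $\mathrm{opt}(q^B)=0$ and $p\cdot y=f_{x_0}\cdot y_{x_0}+\sum_Bq^B\cdot y$. The first term is at most $\max_af_{x_0}(a)=\mathrm{opt}(p)$. ∎

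Say that a subgraph is *$m$-linked* to a vertex set $T$ if there are $m$ vertex-disjoint paths from $T$ to it. These paths may be single vertices. We always shorten them so that they meet the subgraph only in their last vertices. The next lemma is a rooted form of Dirac's theorem that long paths force long cycles in 2-connected graphs [8].

**Lemma 4.** *If no cycle of a 2-connected graph is $b$-linked to $T$, then no path is $2b^2$-linked to $T$.*

*Proof.* Suppose that a path $P$ is $2b^2$-linked to $T$, and let $O$ be a cycle through both ends of $P$. By Menger's theorem, a set $X$ of fewer than $b$ vertices meets all paths from $T$ to $O$. More than $b^2$ of the linking paths avoid $X$, and $P-X$ has at most $b$ segments. So at least $b$ linking paths that avoid $X$ end on one segment $P'$.

By the choice of $X$, the segment $P'$ is disjoint from $O$. Extend it along $P$ in both directions until it first meets $O$, and close it with an arc of $O$. The resulting cycle is $b$-linked to $T$, a contradiction. ∎

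**Theorem 1.** *Let $b\ge3$ and $t=2b^2$. If all cycles of the network have fewer than $b$ vertices, then $LP_k(\mathcal P)=Q_k(\mathcal P)=Q(\mathcal P)$ for all $k\ge(2d^t)^t+t$.*

*Proof.* By Lemma 4 with $T=V(B)$, no block $B$ has a path on $t$ vertices. Eliminating vertices along a depth-first search tree gives $\mathrm{td}(B,V(B))\le t$. In particular, the network has tree-width at most $t$. By Lemma 1, it suffices to prove $Q_\ell=Q$ for $\ell=(2d^t)^t$, and for this we may take $\mathcal P$ to be reduced.

Let $y\in Q_\ell(\mathcal P)$. By Lemma 2, its restriction to each block $B$ lies in $Q(\mathcal P[B])$. Thus $q^B\cdot y\le0$ in Lemma 3, and $p\cdot y\le\mathrm{opt}(p)$ for every $p$. ∎

## 5 Exploiting Bounded Path-Width

To handle long cycles, we write the objective as the expectation of a random sparse objective. The difficulty is that dropping most terms lets the optimizer concentrate on the few that remain. We show that, in a dynamic program with few states, it gains little from this.

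**Definition 5.** A *chain of width $w$* has a set $\Omega$ of $w$ states and *layers* $1,\dots,m$. Layer $i$ has a relation $R_i\subseteq\Omega^2$, a weight $\omega_i\ge0$, and a profit function $\pi_i:R_i\to[0,\omega_i]$. We put $W=\sum_i\omega_i$.

A *run* is a sequence $s_0,\dots,s_m$ with $(s_{i-1},s_i)\in R_i$ for all $i$. For $\lambda\in\mathbb R_{\ge0}^m$, its *$\lambda$-profit* is $\sum_i\lambda_i\pi_i(s_{i-1},s_i)$. Its *profit* is this sum with all $\lambda_i=1$.

The *excess* $\Delta(\lambda)$ is the least $\Delta\ge0$ with the following property: for every run, some run with the same first and last states has profit at least the $\lambda$-profit of the given run minus $\Delta$.

**Definition 6.** An *$(\ell,\varepsilon)$-sample* is a random vector $\lambda\ge0$ with finitely many outcomes such that:

- every outcome has at most $\ell$ nonzero entries and satisfies $\sum_i\lambda_i\omega_i=W$,
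- $\mathbb E\lambda_i=1$ whenever $\omega_i>0$, and
- $\mathbb E\Delta(\lambda)\le\varepsilon W$.

**Lemma 5.** *Suppose that all layers of a chain of width $w$ have the same transitive relation $R$. Then the chain has a $(4w^2N^4,(w+2)/N)$-sample for every integer $N\ge2$.*

*Proof.* If $W=0$, take $\lambda=0$. Assume $W>0$.

Write $s\sim s'$ if both $(s,s')$ and $(s',s)$ lie in $R$. This relation is symmetric and transitive. It has at most $w$ classes, and each class $\Theta$ satisfies $\Theta^2\subseteq R$. A run *jumps* at layer $i$ if $s_{i-1}\not\sim s_i$. By transitivity, the state $s_{i-1}$ then never recurs. So a run jumps at most $w$ times.

*Construction.* Choose a residue class modulo $N$ whose layers have total weight at most $W/N$, and call these layers *connectors*. Layers before the first connector receive $\lambda_i=1$; if there is no connector, all layers do. Split the other layers into *windows* of at most $N$ layers, each beginning with a connector.

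Collect consecutive windows into *groups*: start a group with the next window, and append windows as long as its weight stays at most $W/N$. A group with more than one window weighs at most $W/N$. Two consecutive groups together weigh more than $W/N$, so there are at most $2N-1$ groups.

The last window of each group $J$ receives $\lambda_i=1$. Let $\mathcal U_J$ be the set of its other windows, and let $W_J$ be their total weight. Their multipliers start at zero. If $W_J>0$, make $M=w^2N^2$ independent draws from $\mathcal U_J$, choosing $U$ with probability $\omega(U)/W_J$. Each draw of $U$ adds $W_J/(M\omega(U))$ to the common multiplier $\lambda_U$ of its layers.

This preserves the weight of each group, and it gives $\mathbb E\lambda_i=1$ when $\omega_i>0$. The number of nonzero entries is at most $2N^2(M+1)\le4w^2N^4$.

*Deviations.* For a class $\Theta$, let $g_U(\Theta)\in[0,\omega(U)]$ be the best profit of a run over $U$ whose states all lie in $\Theta$. Put
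$$\delta_J=\sum_\Theta\Big|\sum_{U\in\mathcal U_J}(\lambda_U-1)\,g_U(\Theta)\Big|.$$
If $W_J>0$, then $\sum_U\lambda_Ug_U(\Theta)$ is the mean of $M$ independent variables in $[0,W_J]$, and its expectation is $\sum_Ug_U(\Theta)$. Its standard deviation is at most $W_J/\sqrt M$. Hence $\mathbb E\delta_J\le W_J/N$, which also holds when $W_J=0$.

*Excess.* Take any run. We modify it within each group, keeping the states at the ends of the group. We then compare the new profit with the old $\lambda$-profit.

Before the first connector and on groups with one window, we change nothing and lose nothing. On any other group containing a jump, we change nothing and lose at most its weight, which is at most $W/N$.

On each remaining group $J$, all states of the run lie in one class $\Theta$. Use a run attaining $g_U(\Theta)$ on every $U\in\mathcal U_J$, and keep the old run on the last window. To join the pieces, replace the first state of each window by the last state of the preceding window. For the first window of $J$, use the old initial state of the group. This is feasible because $\Theta^2\subseteq R$, and it affects only the profits of connectors. The loss on $J$ is at most $\delta_J$ plus the weight of its connectors.

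Altogether, $\Delta(\lambda)\le wW/N+\sum_J\delta_J+W/N$. Taking expectations completes the proof. ∎

We reduce arbitrary chains to this case with Simon's factorization forest theorem [17].

**Fact 2.** *Every nonempty sequence in a finite monoid $\mathcal M$ is the leaf sequence of an ordered tree of height at most $9|\mathcal M|$ with the following property. Label each node by the product of the leaves below it. Then every inner node has two children, or all its children carry the same idempotent label.*

**Theorem 2.** *For every $w$ there is a $c>0$ such that every chain of width $w$ has an $(\varepsilon^{-c},\varepsilon)$-sample for all $0<\varepsilon\le1/2$.*

*Proof.* Apply Fact 2 to $R_1,\dots,R_m$ in the monoid of relations on $\Omega$. The tree has height at most $h=9\cdot2^{w^2}$. We show that the subchain below a node of height at most $j$ has a
$$\big((4w^2N^4)^j,\ j(w+2)/N\big)\text{-sample}.$$
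For a leaf, take $\lambda=1$.

At an inner node, contract the interval $I$ of each child to a single layer. Its relation is the product of the $R_i$ with $i\in I$, and its weight is $\omega(I)$. Its profit at $(s,s')$ is the best profit of a run over $I$ from $s$ to $s'$.

The contracted chain has a $(4w^2N^4,(w+2)/N)$-sample $\lambda^\circ$. With two children, take both entries equal to one. Otherwise Lemma 5 applies, since idempotent relations are transitive.

Independently, draw the samples $\lambda^I$ given by induction, and put $\lambda_i=\lambda^\circ_I\lambda^I_i$ for $i\in I$. The first two conditions of Definition 6 follow directly. Replacing a run first within each interval, and then in the contracted chain, gives
$$\Delta(\lambda)\le\Delta(\lambda^\circ)+\sum_I\lambda_I^\circ\,\Delta(\lambda^I).$$
By independence, and since $\lambda^\circ$ preserves the total weight, the relative errors add. This completes the induction.

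Finally, choose $N=\lceil h(w+2)/\varepsilon\rceil$. Since $\varepsilon\le1/2$, we have $(4w^2N^4)^h\le\varepsilon^{-c}$ for a constant $c$ depending only on $w$. ∎

The closest results we know come from property testing. Regular languages [1] and oblivious read-once branching programs of bounded width [14] are testable with a number of queries that is independent of the input length. Theorem 2 is a weighted optimization counterpart. Because its samples are unbiased, it also applies to fractional points. The choice of connectors is Baker's shifting technique [2].

We now combine sampling with exact matching. In the next lemma, the profits on $Z$ do not enter the error, however large they are.

**Lemma 6.** *For all $d,r,t$ there is a $c>0$ with the following property. Let the network $G$ be connected, with path-width at most $r$ and $\mathrm{td}(G,Z)\le t$. Let $0<\varepsilon\le1/2$ and $\ell\ge(2d^t)^t\varepsilon^{-c}$. Then, for all profit vectors $q$ and all $y\in Q_\ell(\mathcal P)$,*
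$$q\cdot y\le\mathrm{opt}(q)+\varepsilon\sum_{v\notin Z}\|q_v\|.$$

*Proof.* Shift the profits so that $\min_aq_{va}=0$ for all $v$. Let $C$ be a component of $G-Z$, and let $A$ be its set of at most $t$ neighbors. Take a path-decomposition of $C$ of width at most $r$. Repeat bags so that each $v\in C$ can be assigned a bag of its own that contains it. Add $A$ to all bags, and prepend $A$ as bag $0$.

This defines a chain of width $d^{r+1+t}$. The states at position $i$ encode the consistent assignments of bag $i$, and $R_i$ requires agreement on the variables shared by bags $i-1$ and $i$. The layer assigned to $v$ has profit $q_v$ and weight $\|q_v\|$. Other layers have profit and weight zero. Runs correspond to solutions of $\mathcal P[C\cup A]$, and the first state records the assignment of $A$.

Draw a sample from Theorem 2 for each component $C$, and denote its excess by $\Delta_C$. Multiply each $q_v$ with $v\notin Z$ by the multiplier of its layer, and keep the profits on $Z$. The resulting vector $\tilde q$ has expectation $q$. It involves only $Z$ and at most $\varepsilon^{-c}$ variables per component. By Lemma 2,
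$$q\cdot y=\mathbb E[\tilde q\cdot y]\le\mathbb E[\mathrm{opt}(\tilde q)].$$

Take a solution that is optimal for $\tilde q$, and replace its run in each component as in the definition of the excess. The values on $Z$ do not change, so the result is a solution. Its $q$-profit is at least $\mathrm{opt}(\tilde q)-\sum_C\Delta_C$. Thus $\mathbb E[\mathrm{opt}(\tilde q)]\le\mathrm{opt}(q)+\sum_C\mathbb E\Delta_C$, as required. ∎

The next lemma supplies suitable sets $Z$. A stronger statement, without the assumption on path-width, is proved in [11].

**Lemma 7.** *If $G$ has path-width at most $r$ and no path is $m$-linked to $T$, then $\mathrm{td}(G,Z)\le(r+1)m$ for some $Z\supseteq T$.*

*Proof.* We use induction on $r$, starting with the empty graph at $r=-1$. We may assume that $G$ is connected. Then some path $P$ meets every nonempty bag of an optimal path-decomposition. By Menger's theorem, a set $X$ of fewer than $m$ vertices meets all paths from $T$ to $P$.

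The components of $G-X$ that meet $T$ avoid $P$, so they have path-width at most $r-1$. Let $Z$ be the union of $X$ and the sets that induction gives for these components. Now apply (4). ∎

**Theorem 3.** *For every cactus, every apex forest, and every $d$, there are $\alpha,\beta>0$ such that the following holds. If the network of $\mathcal P$ has neither graph as a minor, then $LP_k(\mathcal P)$ and $Q_k(\mathcal P)$ have gap at most $\alpha k^{-\beta}$ for all $k\ge1$.*

*Proof.* Choose $b\ge2$ such that the cactus is a minor of $F(b,b)$. By Fact 1, there is a constant $r\ge1$ that bounds the path-width of every block. The network therefore has tree-width at most $r$. By Lemma 1, it suffices to bound the gap of $Q_\ell$ for reduced problems.

Let $\rho(v)$ be the largest $h$ such that $G_v$ has a model of $F(b,h)$ with $v$ in the branch set of the root. Then $0\le\rho(v)<b$. If $v$ is a child of $B$, then $\rho(v)\le\rho(x_B)$, since we can add a path in $B$ to the branch set of the root. Call $v$ *light* if this inequality is strict. Let $T_B$ consist of $x_B$ and the children of $B$ that are not light.

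We claim that no cycle of $B$ is $(b+1)$-linked to $T_B$ within $B$. Otherwise, cut the cycle into $b+1$ arcs, each containing the end of one linking path, and add each path to its arc. This gives $b+1$ disjoint, cyclically adjacent, connected sets, each meeting $T_B$. Since $B$ is connected, we can enlarge one of them, if necessary, so that it contains $x_B$.

Each of the other $b$ sets contains a child $v$ with $\rho(v)=\rho(x_B)$. The corresponding graphs $G_v$ are disjoint, and each meets $B$ only in $v$. Attaching their models yields a model of $F(b,\rho(x_B)+1)$ in $G_{x_B}$ that is rooted at $x_B$. This contradiction proves the claim.

By Lemmas 4 and 7, each 2-connected block has a set $Z_B\supseteq T_B$ with
$$\mathrm{td}(B,Z_B)\le t:=2(r+1)(b+1)^2.$$
For a bridge, take $Z_B=V(B)$. In both cases, every vertex of $B$ outside $Z_B$ is a light child.

Let $\ell\ge(2d^t)^t\varepsilon^{-c}$ as in Lemma 6, and let $y\in Q_\ell(\mathcal P)$. Applying Lemma 6 to each vector $q^B$ of Lemma 3 gives
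$$p\cdot y\le\mathrm{opt}(p)+\varepsilon\sum_{v\text{ light}}W_v.$$

Fix a variable $u$, and follow the vertices $v$ with $u\in G_v$ from $x_0$ to $u$. Along this sequence, $\rho$ never increases, and it drops at each light vertex. So fewer than $b$ of these vertices are light. Hence $\sum_{v\text{ light}}W_v\le b\|p\|$, and the gap is at most $b\varepsilon$. The theorem follows with $\beta=1/c$. Small values of $k$ are covered by enlarging $\alpha$. ∎

Theorem 3 covers every class of bounded path-width, since such a class excludes a tree. It also covers classes in which both path-width and cycle length are unbounded. An example is the class of cacti with at most three cut vertices on each cycle.

## 6 Lower Bounds for Cycles, Cacti, and Apex Forests

For the converse, we force one defect on a long cycle. A relaxation that sees only a few variables can make the defect less likely at those variables. Nesting many cycles turns this small advantage into a constant.

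**Theorem 4.** *Let $k\ge1$, $b=10(k+1)$, and $1\le h\le b$. There is an apex forest $H(b,h)$ with the following property. If a graph has $F(b,h)$ or $H(b,h)$ as a minor, then one of its subgraphs is the network of a satisfiable BCP with domains of size at most $20$ for which both $LP_k$ and $Q_k$ have gap at least*
$$\Big(1-\frac1{2b}\Big)^h-\Big(1-\frac1b\Big)^h.$$

*Proof.* We construct a base problem and a family of distributions on its solutions. We then transfer both to the given graph.

*The base problem.* The variables are the words of length at most $h$ over $\{1,\dots,b\}$. The values are the *live* pairs $(0,0),(1,1)$, the *broken* pairs $(0,1),(1,0)$, and a symbol $\bot$. The root has only the two live values. For each word $v$ of length less than $h$, we fix a *reference* variable $v^*$ and impose these binary constraints:

1. The variable $v1$ takes the value $\bot$ iff $v$ is not live.
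2. For $i<b$, either $vi$ and $v(i+1)$ are both $\bot$, or both are pairs and the second bit of $vi$ equals the first bit of $v(i+1)$.
3. If $v1$ is a pair, then $v^*$ is live and its bit equals the first bit of $v1$.
4. If $vb$ is a pair, then $v^*$ is live and its bit differs from the second bit of $vb$.

With $v^*=v$, the network is $F(b,h)$. If $v^*$ is always the root, then deleting the root leaves a forest, and we call the network $H(b,h)$. The rest of the proof applies to both versions.

Call $v1,\dots,vb$ the *successors* of $v$. If $v$ is live, an odd number of its successors are broken. Otherwise, all of them are $\bot$. Give profit one to the live values of each word of length $h$, and profit zero to everything else. Then $\|p\|=b^h$ and $\mathrm{opt}(p)\le(b-1)^h$.

*The distributions.* Let $A$ be a set of at most $k+1$ words, and *mark* all nonempty prefixes of its members. We draw a solution from a distribution $\mu_A$ as follows. The bit of the root is uniform. Proceeding downwards, each live word of length less than $h$ selects exactly one successor to be broken. If $j$ of its successors are marked, then each marked one is selected with probability $1/(2b)$, and each unmarked one with probability
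$$\eta_j=\frac{2b-j}{2b(b-j)}.$$
The constraints now determine all values.

Put $\theta=1-1/(2b)$. A word of length $i\ge1$ in $A$ is live with probability $\theta^i$ and broken with probability $\theta^{i-1}/(2b)$. Complementing all bits preserves $\mu_A$. So the two live values are equally likely, and so are the two broken values. The marginal at $v\in A$ is therefore a vector $y_v$ that does not depend on $A$. It satisfies $p\cdot y=\theta^hb^h$.

*Changing one word.* We claim that, whenever $|A\cup\{u\}|\le k+1$, every solution $\sigma$ satisfies
$$\frac{\mu_A(\sigma)}{2.2}\le\mu_{A\cup\{u\}}(\sigma)\le1.8\,\mu_A(\sigma). \tag{5}$$
Both distributions have the same support. On it, the probability of $\sigma$ is $1/2$ times the product of the selection probabilities at its live words of length less than $h$. A factor can change only at a proper prefix of $u$ whose successor towards $u$ is newly marked. Suppose that the number of marked successors there grows from $j$ to $j+1\le b/10$.

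- If a previously marked successor is selected, the factor is unchanged.
- If the newly marked successor is selected, the factor is multiplied by $(b-j)/(2b-j)\in[1/2.2,\,1]$. This happens at most once, since no longer prefix of $u$ is then live.
- Otherwise, the factor is multiplied by
$$\frac{\eta_{j+1}}{\eta_j}=1+\frac{b}{(2b-j)(b-j-1)}\in\Big[1,\ 1+\frac1{1.71\,b}\Big].$$

At most $h\le b$ factors change, and $e^{1/1.71}<1.8$. This proves (5).

*The final problem.* Take a model of the network in the given graph. Keep a spanning tree of each branch set and one edge for each edge of the network. For a vertex $x$ of this subgraph, let $\phi(x)$ be the word whose branch set contains $x$.

A value of $x$ consists of a value of $\phi(x)$ and a *tag* in $\{1,2,3,4\}$, so there are at most $20$ values. All constraints ignore the tags. Tree edges enforce equality, and the other edges carry the constraints of the base problem. Place the profit of each word on one vertex of its branch set. This preserves $\mathrm{opt}(p)$ and $\|p\|$.

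For a set $S$ of $k+1$ vertices, draw a solution from $\mu_{\phi(S)}$ and add independent uniform tags. Let $z_S$ be the distribution of its restriction to $S$. The marginal at $x\in S$ is $y_{\phi(x)}$ with a uniform tag. These marginals form a point of $Q_k$ with profit $\theta^hb^h$, and together with $z$ they satisfy (1) and (2).

It remains to check (3). Let $j=|S\setminus S'|=|S'\setminus S|$. Both $\phi(S)$ and $\phi(S')$ arise from $\phi(S\cap S')$ by adding at most $j$ words. By (5),
$$\mu_{\phi(S)}\le(1.8\cdot2.2)^j\,\mu_{\phi(S')}\le4^j\mu_{\phi(S')}.$$
Given $\tau$, let $E$ be the event that the solution agrees with $\tau$ on $S\cap S'$, ignoring tags. Then
$$z_{S,\tau}\le4^{-|S|}\mu_{\phi(S)}(E)\le4^{-|S\cap S'|}\mu_{\phi(S')}(E).$$
The last expression is the right-hand side of (3). So the point also lies in $LP_k$. ∎

Inequality (5) is the condition that defines differential privacy [9]. Its role here shows where the formulation is weak: when every value has four interchangeable copies, support inequalities tolerate a factor of four between the distributions of neighboring sets.

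For $h=1$, Theorem 4 gives a cycle on $10k+11$ variables on which level $k$ is not exact. Hence [16, Theorem 3] fails for every $k\ge2$. Combining our bounds gives the classification.

**Theorem 5.** *Let $\mathcal G$ be a nonempty class of graphs, and let $d\ge20$. Consider the satisfiable BCPs with domains of size at most $d$ whose networks are subgraphs of members of $\mathcal G$. Let $\gamma_k$ be the supremum of $\mathrm{gap}(LP_k)$ over these problems. Exactly one of the following holds.*

- *(a) The cycles in $\mathcal G$ have bounded length, and $\gamma_k=0$ for all large $k$.*
- *(b) The cycles in $\mathcal G$ have unbounded length, but some cactus and some apex forest are minors of no member of $\mathcal G$. There are $\alpha,\beta>0$, depending on $\mathcal G$ and $d$, such that*
$$\frac1{20(k+1)}\le\gamma_k\le\alpha k^{-\beta}\qquad\text{for all }k\ge1.$$
- *(c) Every cactus, or every apex forest, is a minor of some member of $\mathcal G$, and $\gamma_k\ge1/5$ for all $k\ge1$.*

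*The same holds with $Q_k$ in place of $LP_k$.*

*Proof.* A cycle is both a cactus and an apex forest, so exactly one of the three conditions on $\mathcal G$ holds. Part (a) is Theorem 1. Part (b) follows from Theorem 3 and from Theorem 4 with $h=1$. For (c), take $h=b$ in Theorem 4. Since $b\ge10$, the gap is at least $0.95^{10}-e^{-1}>1/5$. ∎

## 7 Summary and Future Work

For each bound $d\ge20$ on the domain size, excluded minors determine whether the additive gap of the lifted support formulation becomes zero, decays polynomially, or stays constant. The same is true of sparse cutting planes. Since cacti and apex forests have tree-width at most two, bounded tree-width does not even guarantee convergence.

We have not determined the rate in case (b). The exponent obtained from factorization forests is very small, and we do not know whether it must depend on the class and on $d$. The constant $20$ has not been optimized, and the classification for Boolean domains may differ. Finally, our instances with constant gap have $k^{\Theta(k)}$ variables. It would be useful to know which level, as a function of the number of variables, guarantees a small gap under bounded tree-width.
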